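# A Cube-Root Law for Budget-Limited Crowdsensing with an Unknown Crowd

Claude

*Autonomous unpublished manuscript*

***Abstract*—In budget-limited robust crowdsensing, an owner with budget $G$ must hire at least $m$ participants of unknown quality in every time slot. Existing regret bounds grow with the size of the crowd and say nothing once the crowd outnumbers the budget. We ask how close the owner can then come to the best adaptive policy that knows how quality is distributed in the crowd. We assume that sensing values are binary, that prices lie within a bounded ratio, and that participants fall into a bounded number of known classes. Qualities are independent, and each class has its own arbitrary unknown distribution. We prove that the minimax loss is $G/\min\{m,G/m\}^{1/3}$, up to factors polylogarithmic in $G$. The upper bound holds for every crowd size and is attained by one pilot study followed by a fixed hiring plan. The lower bounds use three classes with equal prices and hold for all adaptive policies.**

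## I. Introduction

The owner of a crowdsensing task pays members of the public for data whose quality it cannot inspect in advance. Han, Zhang and Luo [1] formalized this situation as the BLISS problem. In each time slot the owner hires at least $m$ out of $d$ participants, and it stops when a budget $G$ is spent. For fixed qualities, they bound the regret against a genie who knows every quality by $O(d\log G)$.

Their motivating concern was that a limited budget leaves too little time to learn the crowd. Yet their guarantee, like later ones for budgeted bandits, is useful only if the budget suffices to try everybody. When it does not, no policy may come near the genie. The owner must then decide how many strangers to try, how quickly to dismiss them, and when to stop looking. The best answers depend on how quality is distributed in the crowd, and the owner does not know this either.

We determine the cost of this ignorance. Our benchmark is the optimal adaptive policy for the true quality distributions, so no policy earns more in expectation. With binary sensing values, a bounded price ratio and a bounded number of participant classes, our contributions are as follows.

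- We give one policy that loses only $\tilde O(G/\min\{m,G/m\}^{1/3})$ against this benchmark. The bound does not depend on $d$ and needs no assumption on the shape or tails of the distributions.
- We prove that with three classes every policy loses $\Omega(G/m^{1/3})$ on some crowd.
- We prove that with three classes every policy loses $\tilde\Omega(G/(G/m)^{1/3})$ on some crowd.

Here $\tilde O$ and $\tilde\Omega$ hide powers of $\log G$. The quorum $m$ was introduced in [1] to make the data robust, and it turns out to govern learning as well. With $m=1$ the worst-case loss is linear in $G$. The smallest worst-case loss, $\tilde\Theta(G^{5/6})$, occurs at $m\approx\sqrt G$.

Sec. II formulates the problem, Sec. III presents the algorithm, and Sec. IV states its guarantee and the lower bounds. Sec. V discusses related work and Sec. VI concludes. All proofs are in the Appendix.

## II. Modeling and Problem Formulation

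### A. Background and Scenarios

Consider a city-wide campaign in which each paid reading is either usable or not. The owner knows each volunteer's price and type of device, but not how reliable the volunteer is.

A genie is not a useful benchmark here. Suppose a fraction $G^{-2}$ of a very large crowd is perfect and everybody else is useless. At unit prices the genie earns about $G$, while every policy earns at most $1$ in expectation. We therefore compare with what can actually be achieved.

### B. Models and Assumptions

There are $d\ge m$ participants. Participant $i$ has a known weight $\omega_i\in[0,1]$, a known price $p_i\in[1,\rho]$ and a known class $c(i)\in\{1,\dots,Q\}$. Its hidden quality $\tau_i\in[0,1]$ is drawn from $F_{c(i)}$, independently of the other participants. The *priors* $\mathbf F=(F_1,\dots,F_Q)$ are arbitrary and unknown.

Given $\tau_i$, successive hires of $i$ produce independent Bernoulli($\tau_i$) outcomes. A hire with outcome $X$ costs $p_i$, reveals $X$ and earns $\omega_iX$.

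A *policy* $\Phi$ may be adaptive and randomized. In each slot it either stops or hires at least $m$ distinct participants, and it never spends more than $G\ge m$ in total. Put
$$T=G/m,\qquad L=1+\ln G .$$
No policy lasts more than $T$ slots. The letters $C$ and $c$ denote positive constants that depend only on $\rho$ and $Q$ and may change from line to line.

### C. Problem Formulation

Let $R(\Phi,\mathbf F)$ be the expected revenue of $\Phi$, and let $R^*(\mathbf F)=\sup_\Phi R(\Phi,\mathbf F)$. The *regret* of $\Phi$ is
$$R^*(\mathbf F)-R(\Phi,\mathbf F).$$
We seek one policy whose regret is small for all $\mathbf F$. It has a single campaign and no earlier data.

## III. The Pilot-and-Plan Algorithm

### A. Motivations

The benchmark may earn much of its revenue from participants as rare as one in $T$, found by a screening rule tuned to $\mathbf F$. A small additive error in the priors can hide such participants completely. The screening must also be matched closely, since wasting a constant fraction of it can cost $\Omega(G)$.

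We first show that the benchmark is nearly a collection of independent contracts in which more successes never hurt a participant. We then design one small pilot that evaluates all affordable contracts of this kind at once, with small *relative* error.

### B. Algorithm Details

Set $\varepsilon=(L^5/\min\{m,T\})^{1/3}$. We assume that $\varepsilon$ is below a small constant $\varepsilon_0(\rho,Q)$, since otherwise any policy has regret at most $G\le C\varepsilon G$. Let $n$ be the power of two in $[L/\varepsilon^2,2L/\varepsilon^2)$.

The first $n$ hires of a participant form its *trial*. The *score* of a trial hire is its revenue. The score of a later hire is $\omega_i$ times the participant's success rate in the trial.

***Definition 1 (Contract):*** A contract with horizon $N$ is a sequence of integers $N\ge u_1\ge\dots\ge u_{n+1}\ge0$, where $u_k$ is a nondecreasing function of the participant's first $k-1$ outcomes. For $k\le n$, the $k$-th trial hire takes place if and only if $u_k\ge1$, and it has *priority* $u_k$. After the trial come $u_{n+1}$ further hires, with priorities $u_{n+1},u_{n+1}-1,\dots,1$.

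A priority can be read as the number of slots that remain.

***Definition 2 (Plan):*** A plan $\Pi$ consists of an integer horizon $0\le N\le2T$ and an independently randomized contract for each participant. Let $W$ be its total score, $P$ its total payment, and $H(v)$ its number of hires of priority at most $v$. Its *value* is
$$J(\Pi,\mathbf F)=\mathbb EW-2(\mathbb EP-G)^+-\rho\max_{0\le v\le N}\big(mv-\mathbb EH(v)\big).\tag{1}$$
Let $J^*(\mathbf F)$ be the largest value of a plan.

The empty plan has value $0$, and $W\le P$. Hence $0\le J^*\le G$, and an optimal plan has $\mathbb EP\le2G$.

For the pilot, put $\theta=\varepsilon/L^3$ and $\psi(x)=\arcsin\sqrt x$. For each *level* $j=0,\dots,\log_2n$, put
$$k_j=2^j,\quad K_j=\lceil C_1L\rceil k_j,\quad M_j=\lceil\theta G/k_j\rceil,\quad \Delta_j=\frac1{24\sqrt{k_j}},$$
where $C_1$ is a large constant. These choices give
$$m\ge L^5/\varepsilon^3,\qquad Ln\le\varepsilon T,\qquad M_j\ge mL/2.\tag{2}$$

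**Algorithm 1: Pilot for a class of $D$ participants**

1. For each power of two $z\le\theta\min\{D,G\}$, draw a *bracket* of $z$ participants. The brackets are disjoint and uniformly random.
2. For $j=0,\dots,\log_2n$:
   - Hire every surviving bracket member for $K_j$ slots. Give it the mark $\psi(s/K_j)$, where $s$ counts its successes in these slots.
   - Let $\hat q_{z,j}(s)$ be the number of survivors in bracket $z$ with at least $s$ successes at this level, divided by $z$.
   - Unless this is the last level, keep at most $M_{j+1}$ survivors in each bracket, those with the highest marks. Break ties by position in the bracket. Let $t_{z,j}$ be the highest dropped mark, or $-\infty$ if nobody is dropped.

Call bracket $z$ *complete for* $(j,s)$ if $\psi(s/K_j)>t_{z,j'}+2\Delta_{j'}$ for all $j'<j$. For a prior $F$, let $q^F_j(s)$ be the probability that a fresh participant has at least $s$ successes in $K_j$ hires.

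***Definition 3 (Consistency):*** A prior $F$ is consistent with the pilot if, for a fixed large constant $C_2$,
$$F\{\tau:\psi(\tau)\ge t_{z,j}-\Delta_j\}\ge\frac{M_{j+1}}{4z}\quad\text{whenever }t_{z,j}>-\infty,\tag{3}$$
$$|\hat q_{z,j}(s)-q_j^F(s)|\le\varepsilon q^F_j(s)+\frac{C_2L}{\varepsilon z}\quad\text{whenever $z$ is complete for }(j,s).\tag{4}$$

**Algorithm 2: Pilot-and-Plan**

1. Run Algorithm 1 for all classes in parallel.
2. Choose consistent priors $\hat{\mathbf F}$, using the pilot's record of outcomes but not the identities of its members. Stop if there are none.
3. Choose a plan that maximizes $J(\cdot,\hat{\mathbf F})$ and draw its contracts. Cancel the contracts of the bracket members.
4. In each slot, hire the $m$ participants whose next contract hires have the highest priorities. Stop when no hire is pending or the next slot is unaffordable.

Whenever a slot in step 1 or 4 has fewer than $m$ hires, it is padded with arbitrary other participants. The outcomes of these *fillers* are ignored.

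## IV. Performance Analysis

### A. Plans Capture the Optimal Policy

The first two lemmas show that $J^*$ approximates the benchmark and that plans can be executed. Their errors do not depend on $d$.

***Lemma 1:*** $R^*(\mathbf F)\le J^*(\mathbf F)+C\varepsilon G$.

***Lemma 2:*** Condition on the pilot's record. If the chosen plan $\Pi$ has $\mathbb E_{\mathbf F}P\le3G$, then step 4 earns at least $J(\Pi,\mathbf F)-C\varepsilon G$ in expectation.

### B. Regret Bound

***Lemma 3:*** The pilot costs at most $C\varepsilon G$. With probability at least $1-1/G$, the true priors are consistent with it.

The next lemma is the main step. It holds for all plans simultaneously, although consistent priors need not be close to each other.

***Lemma 4:*** Let $\mathbf F$ and $\mathbf F'$ be consistent with the same pilot record. Every plan $\Pi$ with $\mathbb E_{\mathbf F}P\le2G$ satisfies $\mathbb E_{\mathbf F'}P\le3G$ and
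$$|J(\Pi,\mathbf F)-J(\Pi,\mathbf F')|\le C\varepsilon G .$$

***Theorem 1:*** In the model of Sec. II, for every $d$ and every $\mathbf F$, the regret of Algorithm 2 is at most
$$C\,\frac{G\,L^{5/3}}{\min\{m,G/m\}^{1/3}} .$$

### C. Matching Lower Bounds

Both lower bounds use three classes of $\lceil G\rceil$ participants each, with all prices and weights equal to $1$. They hold for all $G\ge m\ge1$, with absolute constants.

***Theorem 2:*** On this crowd, every policy has regret at least $cG/m^{1/3}$ for some priors.

The owner must choose early between two classes. The right choice depends on a third class, which becomes worth searching only near the end. Learning about that class early wastes budget, and not learning about it risks the wrong choice.

***Theorem 3:*** On this crowd, every policy has regret at least $cG/(L^{14}(G/m)^{1/3})$ for some priors.

Here the classes look alike for about $T^{2/3}$ slots, however many people are hired. The quorum forces the owner to keep searching during that time, and half of the search goes to a wrong class.

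Together, Theorems 1–3 give the minimax regret $\tilde\Theta(G/\min\{m,G/m\}^{1/3})$ for any fixed $Q\ge3$ and $\rho\ge1$. In particular, continual replanning cannot improve the worst-case rate of a single pilot by more than logarithmic factors.

## V. Related Work

The quorum-and-budget model is from [1]. Related guarantees against a genie cover budgeted bandits [2], multiple plays [3], semi-bandits with knapsacks [4] and sequential hiring [5]. They all grow with the number of arms.

Bandits with very many arms go back to Berry *et al.* [6]. Regret bounds in this line typically assume a known prior or a regular upper tail [6]–[8], and compare with the best possible mean. Zhu and Nowak [9] show that a single-play learner cannot fully adapt to an unknown proportion of best arms. The small-$m$ case of Theorem 2 is in that spirit.

For *known* priors, decoupling the arms by Lagrange multipliers is due to Whittle [10]. It underlies constant-factor approximations [11], [12] and asymptotic optimality with many plays at a fixed horizon [13]. Lemma 1 uses this idea, with an error that is uniform in the horizon and the crowd size.

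Competing with a rule that knows the prior is Robbins's empirical Bayes program [14]. Recent work treats one-shot selection [15] and estimation after adaptive experiments [16]. Bayesian meta-learning [17] estimates the prior from earlier bandit tasks. We know of no earlier minimax rate for competing with the optimal adaptive policy within one campaign, uniformly over priors and crowd sizes.

Several tools are borrowed. The pilot has the bracket structure of Hyperband [18], although here it estimates the value of screening rules and does not select an arm. Monotonicity follows Topkis [19], and the scheduling argument is a variant of Graham's [20]. The trade-off in Theorem 2 resembles costly information in partial monitoring [21]. Theorem 3 uses moment matching, as in [22].

## VI. Conclusion

With binary sensing values, a bounded price ratio and a fixed number $Q\ge3$ of classes, the worst-case price of not knowing the crowd is $\tilde\Theta(G/\min\{m,G/m\}^{1/3})$. The result identifies a rate. Its constants and logarithmic factors are large, and we have not analyzed running time. Theorem 1 also covers one or two classes, but we do not know whether it is tight there. Real-valued sensing values are not covered.

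## Appendix

We first compare score with revenue. Consider a policy, or a plan, with at most $3G$ hires in expectation. It hires each participant at most $3T$ times. A hire after the trial has conditional mean revenue $\omega_i\tau_i$. Whether $i$ is ever hired is independent of its own quality and outcomes. By Hoeffding's inequality, its trial success rate misses $\tau_i$ by more than $\varepsilon$ with probability at most $2e^{-2L}$. Hence
$$|\mathbb E[\text{revenue}]-\mathbb E[\text{score}]|\le3\varepsilon G+18GTe^{-2L}\le C\varepsilon G.\tag{5}$$

Throughout, $\ell=\lceil\varepsilon T\rceil$, so that $m\ell\le2\varepsilon G$.

***Proof of Lemma 1:***

*Multipliers.* Fix a horizon $N$. For $\eta\in[0,2]$ and $\alpha_1,\dots,\alpha_N\ge0$ with $\sum_v\alpha_v\le\rho$, put
$$\nu_u=\sum_{v\ge u}\alpha_v,\qquad\lambda_i(u)=\eta p_i-\nu_u .$$
Then $\lambda_i$ is nondecreasing and $|\lambda_i|\le2\rho$. Writing each penalty in (1) as a maximum of linear functions gives
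$$J(\Pi,\mathbf F)=\min_{\eta,\alpha}\Big\{\eta G-m\sum_{u=1}^N\nu_u+\mathbb E\sum_{\text{hires}}\big(\text{score}-\lambda_i(\text{priority})\big)\Big\}.\tag{6}$$

*One participant.* Fix $\eta,\alpha$ and drop the index $i$. Let $\pi_{k,s}$ be the posterior mean after $s$ successes in $k$ hires. It is nondecreasing in $s$ by the Cauchy–Schwarz inequality. If the prior is supported on $\{0,1\}$, use the version $\pi_{k,s}=\mathbf 1\{s\ge1\}$ for $k\ge1$.

Set $B_k(s,0)=0$ and $U_k(s,u)=\max_{0\le u'\le u}B_k(s,u')$. For $u\ge1$ and $k<n$, set
$$B_n(s,u)=\sum_{v=1}^u\big(\omega s/n-\lambda(v)\big),$$
$$B_k(s,u)=\omega\pi_{k,s}-\lambda(u)+\pi_{k,s}U_{k+1}(s+1,u)+(1-\pi_{k,s})U_{k+1}(s,u).$$
Then $0\le U_k\le CT$ and $U_k(s,0)=0$. Since $\lambda$ is nondecreasing, $U_n(s,u)=\sum_{v\le u}(\omega s/n-\lambda(v))^+$.

We claim that $B_k(s,u)-B_k(s,u')$ is nondecreasing in $s$ whenever $u>u'$. This is clear for $k=n$. The property passes from $B_k$ to $U_k$, because
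$$U_k(s,u)-U_k(s,u-1)=\Big(\min_{u'<u}\,[B_k(s,u)-B_k(s,u')]\Big)^+.$$
It passes from $U_{k+1}$ to $B_k$ for two reasons. The posterior mean is nondecreasing in $s$. Also, for a nondecreasing function, any average of its values at $s,s+1$ is at most any average of its values at $s+1,s+2$. The claim follows by backward induction.

The largest maximizer in $U_k(s,u)$ is therefore nondecreasing in both $s$ and $u$. Choosing it at every step, starting from $u=N$, defines a contract in the sense of Definition 1. Its expected contribution to the last sum in (6) is $U_0(0,N)$.

There are finitely many contracts, so the minimax theorem applies to (6). It yields multipliers for each $N$ with
$$\eta G-m\sum_u\nu_u+\sum_iU_{i,0}(0,N)\le J^*(\mathbf F).\tag{7}$$
In particular, $\sum_iU_{i,0}(0,N)\le CG$.

*An arbitrary policy.* Fix a policy and a horizon $N$. Give each hire in slot $r\le N$ the priority $N+1-r$, treating slots after the policy stops as empty. Let $V_{i,r}=U_{i,k}(s,N-r)$, where $(k,s)$ is the trial record of $i$ after slot $r$. Define
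$$Y_r=\sum_{\text{hires up to slot }r}\big(\text{score}-\lambda_i(\text{priority})\big)+\sum_iV_{i,r}.$$
By the recursion, and because $U_k$ is nondecreasing in $u$, each participant's part of $Y_r$ is a supermartingale. Thus $Y_N-Y_0\le\Xi_N$, where $\Xi_N$ is the martingale part of $Y_N-Y_0$.

We claim that $\mathbb E\,\Xi_N^2\le CGT$. Let $\bar V_{i,r}$ be the conditional mean of $V_{i,r}$ before slot $r$. Then $\bar V_{i,r}\le V_{i,r-1}+2\rho\mathbf 1\{i\text{ is hired in slot }r\}$. Since $V_{i,N}=0$, telescoping gives
$$\sum_r\mathbb E(V_{i,r}-\bar V_{i,r})^2\le\sum_r\mathbb E(V_{i,r-1}^2-\bar V_{i,r}^2)\le CT\sum_r\mathbb E(V_{i,r-1}-\bar V_{i,r})^+\le CT\big(V_{i,0}+\mathbb E[\text{hires of }i]\big).$$
Different participants' outcomes in a slot are conditionally independent, and a score has variance at most $1$. Summing over $i$ proves the claim.

Let $N'$ be the policy's number of slots, rounded up to a multiple of $\ell$. It takes at most $C/\varepsilon$ values, all at most $2T$. On the event $N'=N$, the policy pays at most $G$ and makes at least $m$ hires at all but $\ell$ of the priorities. Hence
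$$\sum_{\text{hires}}\lambda_i(\text{priority})\le\eta G-m\sum_u\nu_u+\rho m\ell .$$
By (7), its total score on this event is at most $J^*+\Xi_N+\rho m\ell$. Finally, by (2),
$$\mathbb E|\Xi_{N'}|\le\Big(\sum_N\mathbb E\,\Xi_N^2\Big)^{1/2}\le\frac{CG}{\sqrt{\varepsilon m}}\le C\varepsilon G,$$
where the sum is over the possible values of $N'$. Now apply (5). □

***Proof of Lemma 2:*** The pilot's record is independent of the identities of its members. Each participant is a member with probability at most $2\theta\le\varepsilon$. Cancelling their contracts therefore lowers (1) by at most $C\varepsilon G$ on average. Condition also on the set of members. The remaining participants are independent and follow their priors.

Imagine running step 4 without a budget, and put $Z=\max_{0\le v\le N}(mv-H(v))$. We claim that it uses at most $m(n+1)+Z$ fillers. This is trivial if there are no hires. Otherwise let $i$ be a participant who finishes last.

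- If $i$ is hired in every slot, there are at most $n+N$ slots. The number of fillers is then at most $m(n+N)-H(N)$.
- Otherwise, let $r$ be the last slot without $i$, and let $v$ be the pending priority of $i$ at that time. More than $m$ participants then have pending priority at least $v$. Priorities never increase, so this also held in every earlier slot. Thus slots $1,\dots,r$ contain no filler and no hire of priority below $v$. At most $n+v$ slots follow, so the number of fillers is at most $m(n+v)-H(v-1)$.

This proves the claim.

Now impose the budget. Revenue never exceeds payment, and a slot costs at most $\rho m$. Using the pilot's cost from Lemma 3 and $mn\le\varepsilon G$, the revenue lost by stopping early is at most
$$(P-G)^++\rho Z+C\varepsilon G .$$

Each contract has at most $3T$ hires. Hence $P$ and each $H(v)$ have variance at most $CGT$. Rounding $v$ down to a multiple of $\ell$ lowers $mv-H(v)$ by at most $m\ell$, and there are at most $C/\varepsilon$ such multiples. Therefore
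$$\mathbb EZ\le\max_v\big(mv-\mathbb EH(v)\big)+m\ell+C\sqrt{GT/\varepsilon},\qquad \mathbb E(P-G)^+\le(\mathbb EP-G)^++C\sqrt{GT}.$$
The extra terms are at most $C\varepsilon G$ by (2). Together with (5), this proves the lemma. □

***Proof of Lemma 3:*** Each class has at most $CL$ brackets and $CL$ levels. One bracket at one level uses at most $M_jK_j\le CL\theta G$ hires. The pilot lasts at most $CLn$ slots, so fillers cost at most $CmLn$. The total cost is at most $C\varepsilon G$ by (2).

Draw in advance the outcomes of all bracket members at all levels, including levels they never reach. The Bernoulli divergence satisfies
$$\mathrm{KL}(x\|\tau)\ge-2\ln\cos(\psi(x)-\psi(\tau))\ge(\psi(x)-\psi(\tau))^2 .$$
By the Chernoff and Bernstein inequalities, and a union bound over polynomially many events in $G$, the following hold together with probability at least $1-1/G$.

(a) Every level-$j$ mark is within $\Delta_j$ of $\psi(\tau_i)$.

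(b) Inequality (4) holds for all $z,j,s$ when $\hat q_{z,j}(s)$ is computed from *all* members of the bracket.

(c) For every $y$ of the form $\psi(s/K_j)-\Delta_j$, at most $2zF\{\psi\ge y\}+CL$ members of bracket $z$ have $\psi(\tau_i)\ge y$.

If somebody is dropped at level $j$, then by (a) at least $M_{j+1}$ members have $\psi(\tau_i)\ge t_{z,j}-\Delta_j$. Since $M_{j+1}\ge mL/2$ and $m$ is large, (c) gives (3).

Suppose $z$ is complete for $(j,s)$. By (a), a member dropped at level $j'<j$ has level-$j$ mark at most $t_{z,j'}+\Delta_{j'}+\Delta_j<\psi(s/K_j)$. Dropped members thus contribute nothing to the count in (b), and (4) follows. □

***Proof of Lemma 4:*** Fix a class of size $D$, with consistent priors $F$ and $F'$. Let $\sigma_i$ be the number of trial hires of participant $i$. Then $\sum_i\mathbb E_F\sigma_i\le2G$. Subscripts $x$ and $\tau$ will indicate a fixed quality.

*Step 1: a rule that retains one quality spends money on nearby qualities.* We claim that if $\psi(\tau)\ge\psi(x)-1/(8\sqrt k)$, then every contract satisfies
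$$\mathbb E_\tau\sigma\ge\frac k4\Pr\nolimits_x(\sigma\ge k).\tag{8}$$

For $\tau\ge x$, this follows because the contract is monotone in the outcomes.

Let $\tau<x$ and $\beta=\Pr_x(\sigma\ge k)>0$. Run $\lceil1/\beta\rceil\le2/\beta$ copies of the trial, one after another, on a single outcome sequence. The event that they use at least $k$ outcomes in total is determined by the first $k$ outcomes. Its probability is at least $1-1/e$ under $x$. By Markov's inequality, it is at most $2\mathbb E_\tau\sigma/(\beta k)$ under $\tau$. The total variation distance between the two laws of $k$ outcomes is at most
$$\sqrt{1-\cos^{2k}(\psi(x)-\psi(\tau))}\le\sqrt k\,|\psi(x)-\psi(\tau)|\le1/8 .$$
Since $1-1/e-1/8>1/2$, inequality (8) follows. By linearity it also holds for randomized contracts.

*Step 2: increasing statistics are estimated with relative error.* Fix $k\le n$. Given the contract of $i$, let $f_i$ be a nondecreasing function of its first $k$ outcomes with $0\le f_i\le\mathbf 1\{\sigma_i\ge k\}$. Put $A(F)=\sum_i\mathbb E_Ff_i$. We claim that
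$$|A(F)-A(F')|\le C\varepsilon\,(A(F)+m).\tag{9}$$

Choose $j$ with $k_j\le k<2k_j$, and write $K=K_j\ge2k$. Let $g(s)$ be the expectation of $\sum_if_i$ when each participant's outcomes are a uniformly random arrangement of $s$ ones and $K-s$ zeros. This function does not depend on the prior. It is nondecreasing, since changing a random zero to a one couples $s$ with $s+1$. Also $g\le\sum_i\Pr(\sigma_i\ge1)\le\min\{D,2G\}$.

Put $g(-1)=0$ and $w_s=g(s)-g(s-1)\ge0$. By exchangeability,
$$A(F)=\sum_sw_s\,q_j^F(s),\tag{10}$$
and likewise for $F'$.

Fix $s$, and put $x=s/K$ and $a=\sum_i\Pr_x(\sigma_i\ge k)$. In the random arrangement, an initial pattern of length $k$ with $s'$ ones has probability equal to its i.i.d. Bernoulli($x$) probability multiplied by
$$\frac{\Pr(\mathrm{Bin}(K-k,x)=s-s')}{\Pr(\mathrm{Bin}(K,x)=s)}.$$
The largest point mass of $\mathrm{Bin}(K',x)$ is within absolute constants of $(1+K'x(1-x))^{-1/2}$, and $s$ is a mode of $\mathrm{Bin}(K,x)$. Since $K-k\ge K/2$, this ratio is bounded. Hence $g(s)\le Ca$.

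Suppose bracket $z$ is not complete for $(j,s)$. Then $t_{z,j'}\ge\psi(x)-2\Delta_{j'}$ for some $j'<j$. By (3), the prior $F$ gives mass at least $M_{j'+1}/(4z)$ to qualities with $\psi(\tau)\ge\psi(x)-3\Delta_{j'}$. For these qualities (8) applies with $k_{j'}\le k$. Therefore
$$2G\ge\sum_i\mathbb E_F\sigma_i\ge\frac{M_{j'+1}}{4z}\cdot\frac{k_{j'}}4\,a\ge\frac{\theta Ga}{32z}.$$
It follows that, for a small constant $c_0\le1/2$, every bracket with $z\le c_0\theta g(s)$ is complete for $(j,s)$.

If $c_0\theta g(s)\ge1$, such a bracket exists with $z>c_0\theta g(s)/2$. Applying (4) to both priors then gives
$$|q_j^F(s)-q_j^{F'}(s)|\le4\varepsilon q_j^F(s)+\frac{CL}{\varepsilon\theta g(s)}.$$
Over these $s$ we have $\sum w_s/g(s)\le1+\ln(2G)$. The other $s$ have total weight $\sum w_s\le1/(c_0\theta)$. By (10),
$$|A(F)-A(F')|\le4\varepsilon A(F)+\frac{CL^2}{\varepsilon\theta}.$$
Since $L^2/(\varepsilon\theta)=L^5/\varepsilon^2\le\varepsilon m$, this proves (9).

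*Step 3: plan values.* Let $X_k$ denote a participant's $k$-th outcome, and let $\bar X$ be its trial success rate. Its contributions to $H(v)$ and $W$ are
$$\sum_{k\le n}\big(\mathbf 1\{u_k\ge1\}-\mathbf 1\{u_k>v\}\big)+\sum_{v'=1}^v\mathbf 1\{u_{n+1}\ge v'\},$$
$$\sum_{k\le n}\omega_iX_k\mathbf 1\{u_k\ge1\}+\sum_{v'=1}^N\omega_i\bar X\,\mathbf 1\{u_{n+1}\ge v'\}.$$
Its contribution to $P/\rho$ is $p_i/\rho$ times its contribution to $H(N)$.

So each of $\mathbb EW$, $\mathbb EP/\rho$ and $\mathbb EH(v)$ is a signed sum of at most $Q(2n+N)\le CT$ statistics covered by (9). Under $\mathbf F$ these statistics add up to at most $CG$. Each of the three quantities therefore changes by at most $C\varepsilon(G+mT)\le C\varepsilon G$ when $\mathbf F$ is replaced by $\mathbf F'$. Both assertions follow. □

***Proof of Theorem 1:*** By Lemma 3, the true priors are consistent except with probability $1/G$. Suppose they are. Lemma 4, applied to an optimal plan for $\mathbf F$, gives $J^*(\hat{\mathbf F})\ge J^*(\mathbf F)-C\varepsilon G$. Applied to the chosen plan $\Pi$ with the two priors exchanged, it gives $\mathbb E_{\mathbf F}P\le3G$ and $J(\Pi,\mathbf F)\ge J^*(\hat{\mathbf F})-C\varepsilon G$. By Lemmas 1 and 2, the conditional expected revenue is at least $R^*(\mathbf F)-C\varepsilon G$. The exceptional event costs at most $1$. □

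In the lower bounds we may assume that the policy continues until less than $m$ of its budget remains. A hire of a participant with no earlier success is called a *search*. A participant is *found* at its first success.

We use one elementary bound in both proofs. Let class 1 or class 2, with equal probability, be perfect, and let everybody else have quality $0$. Then $R^*=\lfloor G\rfloor$, and at least half of the first slot is wasted on average. So every policy has worst-case regret at least
$$m/2=G/(2T).\tag{11}$$

***Proof of Theorem 2:*** Let $m_0$ and $C_3$ be large absolute constants.

*Small $m$.* Suppose $m<m_0$. By (11) we may assume that $G$ is large. Give all classes the same prior, either $F^0$, uniform on $\{0,1/2\}$, or $F^1$, which replaces a fraction $f=10/T$ of $F^0$ by quality $1$.

Under $F^0$, fill each of $m$ seats with fresh participants until one succeeds, and then keep that one. This earns at least $G/2-3m$. Under $F^1$, replace the occupant of a seat at its first failure. This earns at least $m\lfloor T\rfloor-m/f\ge0.9G-m$.

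Suppose a policy hires $\bar D$ distinct participants in expectation under $F^0$. It earns at most $G/2-\bar D/4$ under $F^0$. By coupling, it earns at most $G/2+Gf\bar D$ under $F^1$. Comparing $\bar D$ with $T/100$, its regret under one of the priors is at least $T/400-3m\ge cG$.

From now on $m\ge m_0$. By (11) we may also assume $T\ge C_3m^{1/3}$.

*The priors.* A quality $x>0$ has *rate* $r$ in a class if its prior mass is $r/(xT)$. All remaining mass is at $0$. Put
$$a=\tfrac1{16},\quad b=\tfrac1{20000},\quad x_1=\tfrac b{100},\quad x_2=\tfrac1{100},\quad\beta_0=\frac{1.1a}{b},\quad\beta=(1+\zeta)\beta_0,$$
where $|\zeta|\le0.01$. The classes are as follows, with $a'\in[0,a]$ chosen below.

| Class | Qualities and rates |
|---|---|
| 1 | quality $1$ at rate $a$, quality $x_1$ at rate $a$ |
| 2 | quality $1$ at rate $a$, quality $x_2$ at rate $a'$ |
| 3 | quality $b$ at rate $\beta$ |

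Write $r_c(x)$ for these rates.

*A price for hires.* Let $u\in[0,1]$ denote the fraction of the budget that remains. Define $\lambda$ by
$$h_u(x)=\int_0^u(x-\lambda(t))^+dt,\qquad v_c(u)=\sum_xr_c(x)h_u(x),\qquad\lambda(u)=\max_cv_c(u).$$
This Volterra equation has a Lipschitz nonlinearity. It therefore has a unique continuous solution, which depends continuously on $a'$. The functions $v_c$ and $\lambda$ are nondecreasing.

Since $1.089a\le\beta b\le1.111a$, we have
$$\lambda(u)\le0.07u,\qquad0.93au\le v_1(u),v_2(u)\le1.01au .$$
Also $v_3'\le\beta(b-v_3)^+$, so $v_3(u)\le b(1-e^{-\beta u})$. We record four consequences.

(i) Let $u_0=0.51/\beta_0$, so that $0.5\le\beta u_0\le0.52$. For $u\ge u_0$ we have $v_3(u)\le0.79\beta bu<v_1(u)$.

(ii) For $u\ge1/2$ we have $\lambda(u)\ge0.029$. Hence $\lambda(u)-v_3(u)\ge0.02$ there, and $h_u(x_j)=h_1(x_j)$ for $j=1,2$.

(iii) While $e^{-\beta u}\ge0.99$, the function $b(1-e^{-\beta u})$ is at least $1.01au$ and so solves the equation. It reaches $x_1$ at the end of this interval. Thus $h_1(x_1)$ equals a positive constant divided by $\beta$. Moreover, $h_1(x_2)\ge x_2^2/0.14=1/1400>h_1(x_1)$.

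(iv) Let $E$ be the supremum distance between the solutions for $\zeta$ and for $0$. On $[u_0,1]$ they differ by at most $E/8$, by (i). On $[0,u_0]$ they differ by at most $|\zeta|b+0.52E$. Hence $E\le3|\zeta|b$. So $h_1(x_2)$ changes by a relative amount of at most $4200b|\zeta|<|\zeta|/4$.

By (iii) and continuity, we can choose $a'$ so that $a'h_1(x_2)=ah_1(x_1)$ when $\zeta=0$. By (ii)–(iv), for $u\ge1/2$,
$$v_2(u)-v_1(u)\text{ has the sign of }\zeta\text{ and magnitude at least }c|\zeta|.\tag{12}$$
Put $\Lambda=G\int_0^1\lambda$.

*The benchmark earns nearly $\Lambda$.* Consider $\lfloor T\rfloor$ slots, and put $u_r=1-r/T$. In slot $r$, hire every found participant who has not yet failed. A found participant who has failed has known quality, and is hired if this quality exceeds $\lambda(u_r)$. Fill up to $m$ with fresh participants from a class that maximizes $v_c(u_r)$. Discard fresh participants who fail.

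By (i), the number of found participants is dominated by a sum of independent indicators with mean at most $(1/8+0.52+\beta/T)m\le0.7m$. While this number is at most $m$, each slot has exactly $m$ hires. By Chernoff's bound, ignoring the budget on the complementary event changes the expected revenue by at most $CGe^{-cm}$.

Charge $\lambda(u_r)$ for each hire in slot $r$. The charges total at least $\Lambda-Cm$. A participant of quality $x$ found in slot $r$ later earns, net of charges, at least $Th_{u_r}(x)-C$ in expectation. Here $C$ covers rounding and, for $x<1$, the hires up to its first failure. A fresh hire together with its future therefore nets at least $v_c(u_r)-\lambda(u_r)-C/T=-C/T$. Thus
$$R^*\ge\Lambda-Cm-CGe^{-cm}.\tag{13}$$

*An arbitrary policy.* Slot $r$ consumes an interval $I_r$ of values of $u$, of length at least $1/T$. Charge each of its hires the average $\bar\lambda_r$ of $\lambda$ on $I_r$. The charges total at most $\Lambda$.

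Given the past, a search in class $c$ finds quality $x$ with probability at most $(1+C/T)r_c(x)/T$. Its immediate expected revenue is at most $C/T$. If it finds quality $x$ in slot $r$, the later hires of that participant satisfy
$$\sum_{r'}(x-\bar\lambda_{r'})\le T\,h_{\inf I_r}(x).$$
A search together with its future thus nets at most $v_c(\inf I_r)-\bar\lambda_r+C/T$ in expectation. This is at most the average of $v_c-\lambda$ on $I_r$, plus $C/T$.

Let $\xi_c(u)$ be the fraction of class-$c$ searches among the hires of the slot covering $u$. Since $\lambda\ge v_c$ everywhere,
$$R(\Phi,\mathbf F)\le\Lambda+Cm-G\,\mathbb E\int_{1/2}^1\sum_c\xi_c(u)\big(\lambda(u)-v_c(u)\big)\,du.\tag{14}$$

*Two crowds.* Let $\delta=m^{-1/3}$, and take $\zeta=\pm\delta$. Put $Z_c=\int_{1/2}^1\xi_c\in[0,1/2]$. By (ii) and (12)–(14), the two regrets are at least
$$cG\,\mathbb E_+[\delta Z_1+Z_3]-\mathrm{err}\qquad\text{and}\qquad cG\delta\,\mathbb E_-Z_2-\mathrm{err},$$
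where $\mathrm{err}=Cm+CGe^{-cm}$. Taking $m_0$ and $C_3$ large makes $\mathrm{err}/(\delta G)$ as small as we wish.

Fix a small constant $\kappa$. If $\mathbb E_+[\delta Z_1+Z_3]>\kappa\delta$, we are done, so assume otherwise. The $Z_c$ are determined by the policy's randomness and the outcomes of the slots before the one covering $u=1/2$. These slots contain at most $GZ_3$ searches in class 3.

Under $+$, the expected number of participants found in these slots is at most $(1+C/T)\,m\,(1/8+\beta\,\mathbb E_+Z_3)\le m/4$. Hence $\mathbb E_+[Z_1+Z_2+Z_3]\ge3/8$, and so $\mathbb E_+Z_2\ge1/4$.

Only searches in class 3 have different conditional laws under the two crowds. Their success probabilities are at most $C/T$ and differ by a factor $1+O(\delta)$. Each therefore contributes at most $C\delta^2/T$ to the Kullback–Leibler divergence. By the chain rule, the total divergence is at most
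$$C\delta^2\,G\,\mathbb E_+Z_3/T\le C\kappa\delta^3m=C\kappa .$$
For small $\kappa$, Pinsker's inequality gives $\mathbb E_-Z_2\ge1/8$. The regret under $-$ is then at least $c\delta G$. □

***Proof of Theorem 3:*** Put $k=\lceil10L\rceil$ and $t=\lfloor(T/(16k^3))^{2/3}\rfloor$. Let $C_4$ be a large constant. If $t<C_4k^{12}$, then $T^{2/3}\le CL^{14}$ and (11) proves the theorem. So assume $t\ge C_4k^{12}$.

*The priors.* Put $\Delta=1/(4\sqrt t)$ and $f=1/(4t)$. A participant has quality $0$ with probability $1-f$, and otherwise has quality $1/2+\Delta\cos\vartheta$. In the *good* class, $\vartheta$ is uniform on $\{2\pi j/k:0\le j<k\}$. In the two *bad* classes, it is uniform on $\{(2j+1)\pi/k:0\le j<k\}$. The good class is either class 1 or class 2.

The top quality $x^*=1/2+\Delta$ occurs only in the good class. Every other quality is at most $x^*-\gamma$, where
$$\gamma=\Delta(1-\cos(\pi/k))\in[2\Delta/k^2,\Delta].$$
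A fresh hire from the good class finds a top participant with probability $q=fx^*/k\ge1/(8kt)$. The choice of $t$ gives $qT\gamma\ge1$.

*The benchmark.* Run $m$ seats separately. Each tries fresh participants from the good class until one succeeds, and tests that one for $\lceil6L/\gamma^2\rceil$ further slots. It keeps the participant permanently if the test average is at least $x^*-\gamma/2$. Otherwise it resumes searching.

A test errs with probability at most $G^{-3}$, so errors cost at most $1$ per seat in expectation. An error-free seat makes at most $1/q$ searches and $f/q\le2k$ tests in expectation. Relative to $x^*$, a search loses at most $x^*$ and a test hire loses at most $2\Delta$. Hence
$$R^*\ge x^*G-x^*m/q-Cmk^6\sqrt t.\tag{15}$$

*An arbitrary policy.* Let $N_g$ and $N_b$ count its searches in the good and bad classes. Let $Y$ count the top participants it finds, so that $\mathbb EY\le q\,\mathbb EN_g/(1-f)$. Let $B$ count all hires other than those of already found top participants. Then $B\ge G-m-TY$.

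A search has conditional mean revenue at most $f$. With $w=x^*-f-\gamma\ge1/4$, this gives
$$R(\Phi,\mathbf F)\le x^*G-w\,\mathbb E[N_g+N_b]-\gamma\,\mathbb EB .$$
Since $\gamma\ge w(1-f)/(qT)$,
$$\gamma\,\mathbb EB\ge\frac{w(1-f)(G-m)}{qT}-w\,\mathbb EN_g\ge\frac{x^*m}q-Cmk\sqrt t-w\,\mathbb EN_g .$$
Combining these inequalities with (15), the regret is at least
$$\tfrac14\mathbb EN_b-Cmk^6\sqrt t.\tag{16}$$

*The first $t$ slots.* These contain at least $mt$ hires. Let $S$ of them be searches. The expected number of participants found in these slots is at most $f\,\mathbb ES$, and each is hired at most $t$ times. Thus $mt\le\mathbb ES+tf\,\mathbb ES$, so $\mathbb ES\ge4mt/5$.

The two laws of $\cos\vartheta$ have the same moments of order below $k$. Indeed, all sets of $k$ equally spaced angles give the same average to a trigonometric polynomial of degree below $k$.

Code a participant's first $t$ outcomes as signs $e_1,\dots,e_t$. Given nonzero quality, their density with respect to fair signs is
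$$\sum_{A\subseteq\{1,\dots,t\}}(2\Delta)^{|A|}\,\mathbb E[\cos^{|A|}\vartheta]\prod_{r\in A}e_r .$$
By orthogonality, the squared $L^2$ distance between the good and bad densities is at most
$$4\sum_{j\ge k}\frac{(4\Delta^2t)^j}{j!}\le\frac1{k!}\le G^{-10}.$$
Summing over participants, the laws of the first $t$ slots under the two choices of the good class are within total variation distance $6G^{-4}$.

Every class is bad under at least one of the two choices. So under one of them $\mathbb EN_b\ge(4mt/5-1)/2\ge mt/3$. By (16) and $t\ge C_4k^{12}$, the regret is at least $mt/24\ge cG/(L^2T^{1/3})$. □
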